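\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Enc}{\mathcal{E}}
\newcommand{\Red}{\mathfrak{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pmin}{p_{\min}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{A Characterization of the Redundancy--Delay Exponent\\ of Every Finite-Alphabet Memoryless Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The redundancy of a binary sequential lossless code can decay exponentially in a strict delay constraint, measured in source letters, with an exponent at least the R\'enyi entropy of order $2$. The optimal exponent is determined here for every memoryless source with a known distribution over a finite alphabet. It is infinite only for dyadic sources, and otherwise lies between $\frac43\log(1/\pmin)$ and $2\log(1/\pmin)$, where $\pmin$ is the least letter probability. It takes the upper value if some letter probability is transcendental. For the remaining non-dyadic sources it is given by a single-letter variational formula, a sum over places of the number field generated by the probabilities.
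\end{abstract}

\section{Introduction}
A memoryless source can be compressed to its entropy without loss, provided the decoder is willing to wait. If every letter must be reproduced within $d$ source clocks, a rate penalty is generally incurred. For block codes and variable-to-variable codes this redundancy typically decays only polynomially in $d$ \cite{Szp,BDS}. Shayevitz, Meron, Feder and Zamir \cite{SMFZ} showed that general sequential codes do exponentially better. Codes with a delay measured in encoded bits have also been studied, e.g., in \cite{Sugiura}; that is a different constraint.

It is proved in \cite{SMFZ} that the redundancy--delay exponent of a source $P$ over an alphabet $\X$ is at least the R\'enyi entropy $H_2(P)$, and that for almost all sources it is at most $8\log(|\X|/\pmin)$. The lower bound uses a variational characterization of the R\'enyi entropy, and this application prompted Shayevitz's study \cite{Note} of such characterizations. Two problems were left open in \cite{SMFZ}. One is to close the gap between the bounds. The other is to decide whether the dyadic sources, which need no redundancy at all, are the only exceptions to the upper bound.

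Both problems are settled here by finding the exponent of every source. The answer depends on the arithmetic nature of the probabilities, for the following reason. A code assigns to each source prefix a finite union of binary intervals. If the shortest one is a fraction $u$ of the total, then rounding costs about $u^2$ per letter. That interval must in turn be matched by an event involving only the next $d$ letters, and if the probability of the event misses $u$ by $g$, the cost is about $g^2/u$. A redundancy of $u^2$ therefore calls for events of probability $u$ that can be adjusted in steps of $u^{3/2}$. We show that this requirement is both necessary and sufficient on the exponential scale. No constraint is placed on the complexity of the code.

Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:char} states the characterization and evaluates it in single-letter form. The converse is proved in Section~\ref{sec:conv}, and the codes are constructed in Section~\ref{sec:direct}.

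\section{Preliminaries}\label{sec:prelim}
\subsection{Sources and Types}
Let $\X$ be finite, $|\X|\ge2$, and let $P$ be a distribution of full support on $\X$. The product measures are also denoted by $P$. Logarithms are to base $2$. We fix a letter $a$ of least probability $\pmin$ and put $\Lambda=\log(1/\pmin)$. The source is \emph{dyadic} if every $P(x)$ is an integer power of two. For a function $\phi$ on $\X^n$, write $P\phi=\sum_wP(w)\phi(w)$. With $H$ and $D$ the entropy and the Kullback--Leibler divergence, let
\[
\ell(Q)=H(Q)+D(Q\|P)=-\sum_xQ(x)\log P(x).
\]
Recall \cite{CK} that $\X^n$ has at most $(n+1)^{|\X|}$ types, that a word of type $Q$ has probability $2^{-n\ell(Q)}$, and that the number of such words is between $(n+1)^{-|\X|}2^{nH(Q)}$ and $2^{nH(Q)}$. If $P'$ is a distribution and $Q'$ has total mass at most one, then $\ln t\le t-1$ gives
\begin{equation}\label{eq:hell}
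D(P'\|Q')\ge\sum_w\Big(\sqrt{P'(w)}-\sqrt{Q'(w)}\Big)^2 .
\end{equation}

\subsection{Delay-Constrained Encoders}
Write $s\preceq t$ if $s$ is a prefix of $t$. An \emph{encoder} is a map $\Enc:\X^*\to\{0,1\}^*$ such that $s\preceq t$ implies $\Enc(s)\preceq\Enc(t)$. It has \emph{delay at most $d$} if
\begin{equation}\label{eq:delay}
\Enc(sy)\preceq\Enc(t)\ \Longrightarrow\ s\preceq t\qquad\text{for all }s,t\in\X^*,\ y\in\X^d .
\end{equation}
Its \emph{redundancy} is $\limsup_n n^{-1}\E|\Enc(X^n)|-H(P)$. Let $\Red(P,d)$ be the infimum of the redundancy over encoders with delay at most $d$.\footnote{In \cite{SMFZ} an encoder must also emit each bit as soon as it is determined. Imposing this does not increase the delay. Nor does it change the redundancy, since by \eqref{eq:delay} all bits determined at time $n$ are emitted by time $n+d+1$.} The lower and upper limits of $-d^{-1}\log\Red(P,d)$ are denoted by $\underline E(P)$ and $\overline E(P)$. When they agree, their value $E(P)$ is the \emph{redundancy--delay exponent}. For a dyadic source the Huffman code gives $E(P)=\infty$.

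\subsection{Number Theory and Analysis}
For a place $v$ of a number field $\mathbb K$, let $|\cdot|_v$ extend the ordinary or the standard $p$-adic absolute value, and let $n_v$ be the local degree. The product formula reads $\prod_v|\beta|_v^{n_v}=1$ for $\beta\ne0$. We write $\|t\|$ for the distance from $t$ to $\mathbb Z$. The following facts are classical.
\begin{enumerate}[(F1)]
\item \cite[Secs.~12--15]{Cassels} Let $S$ be a finite set of places containing the archimedean ones, and $\mathcal O_S=\{\beta\in\mathbb K:|\beta|_v\le1\text{ for }v\notin S\}$. A box $\{\beta\in\mathcal O_S:|\beta-t_v|_v\le r_v,\ v\in S\}$ with centers $t_v\in\mathbb K$ is finite. If $\prod_{v\in S}r_v^{n_v}\ge C(\mathbb K,S)$, it contains a nonzero element.
\item (Baker \cite[Theorem~3.1]{Baker}) If $p>0$ is algebraic and $\log p$ is irrational, then $\|q\log p\|\ge(2q)^{-C(p)}$ for all integers $q\ge1$.
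\item (van der Waerden \cite{GRS}) For all $c,j$ there is $W$ such that every coloring of $\{0,\ldots,W\}$ in $c$ colors has a monochromatic arithmetic progression of $j$ terms.
\item (Erd\H os--Tur\'an \cite[Ch.~1]{Mont}) For a real random variable $Y$ and an integer $q_0\ge1$, the probability that $Y \bmod 1$ lies in an arc differs from the length of the arc by at most $C(q_0^{-1}+\sum_{q=1}^{q_0}q^{-1}|\E e^{2\pi iqY}|)$, with $C$ absolute.
\item (Montgomery--Vaughan \cite[Ch.~7]{Mont}) If the reals $t_j$ are $g$-separated, then $\int_0^{y_0}|\sum_jc_je^{2\pi it_jy}|^2dy\le(y_0+g^{-1})\sum_j|c_j|^2$.
\end{enumerate}

\section{Characterization}\label{sec:char}
Define
\begin{equation}\label{eq:Psi}
\Psi(P)=\sup\ \frac1n\min\left\{2\log\frac1{P(A)+P(B)},\ \frac43\log\frac1{P(A)-P(B)}\right\},
\end{equation}
where the supremum is over $n\ge1$ and disjoint $A,B\subseteq\X^n$ with $P(A)>P(B)$. The choice $A=\{a\}$, $B=\emptyset$ and the bound $P(A)\ge\pmin^n$ give
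\begin{equation}\label{eq:range}
\tfrac43\Lambda\le\Psi(P)\le2\Lambda .
\end{equation}

\begin{theorem}\label{thm:main}
If $P$ is not dyadic, then $E(P)$ exists and equals $\Psi(P)$.
\end{theorem}

\begin{theorem}\label{thm:single}
If some $P(x)$ is transcendental, then $\Psi(P)=2\Lambda$. Otherwise, let $\mathbb K\subset\mathbb R$ be the field generated by the probabilities, and let $v_0$ be the place given by this inclusion. Then
\begin{equation}\label{eq:single}
\Psi(P)=\sup_{0\le\rho\le\Lambda}\min\Big\{2\rho,\ \tfrac43G(\rho)\Big\},\qquad G(\rho)=\sum_{v\ne v_0}n_vG_v(\rho),
\end{equation}
where
\[
G_v(\rho)=\max_{Q:\,\ell(Q)\ge\rho}\Big\{\sum_xQ(x)\log|P(x)|_v+\chi_v\min\{H(Q),\,\ell(Q)-\rho\}\Big\},
\]
and $\chi_v$ is $1$ for archimedean $v$ and $0$ otherwise. Only finitely many $G_v$ are nonzero.
\end{theorem}

\begin{remark}
As in \cite{Note}, the variational form comes from multiplicativity and the method of types. Bounding a nonzero signed sum from below through its conjugates is Garsia's idea \cite{Garsia}. For a rational source the sum in \eqref{eq:single} runs over the primes, and each term is a linear program.
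\end{remark}

\begin{example}
If $P$ is not dyadic and its probabilities are multiples of $1/q$, then $P(A)-P(B)\ge q^{-n}$ in \eqref{eq:Psi}, so $E(P)\le\frac43\log q$. Thus the uniform source on $q$ letters, $q$ not a power of two, has exponent $\frac43\log q$. Both ends of \eqref{eq:range} are attained.
\end{example}

\begin{example}
Let $P=(k/q,\,1-k/q)$ in lowest terms, with $k<q/2$. Put $\rho=\Lambda-t\log\frac{q-k}k$ with $0\le t\le1$, so that $\ell(Q)\ge\rho$ means $Q(a)\ge1-t$. The primes dividing $q$, $k$ and $q-k$ contribute $\log q$, $-(1-t)\log k$ and $0$, respectively. Hence $G(\rho)=\Lambda+t\log k$. The two terms in \eqref{eq:single} cross in this range, and
\[
E(P)=\frac{4\log(q/k)}{3-\log k/\log(q-k)}<2\Lambda .
\]
The exponent of a binary source is therefore discontinuous at every rational parameter in $(0,1)$. For $P=(2/5,3/5)$ it is about $2.23$, whereas $2\Lambda\approx2.64$ and $H_2(P)\approx0.94$.
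\end{example}

\begin{example}
Let $P=(p,p^2)$ with $p+p^2=1$. Only the conjugate place contributes, and there $|P(x)|_v=1/P(x)$. Optimizing over $\rho$ gives $E(P)=\max_Q\min\{\frac85\ell(Q),\frac43(\ell(Q)+H(Q))\}\approx2.17$.
\end{example}

It is convenient to allow multiplicities in \eqref{eq:Psi}.

\begin{lemma}\label{lem:pad}
Let $\phi:\X^n\to\mathbb Z$ satisfy $P\phi\ne0$ and $|\phi|\le2^k$, with $k\ge0$ an integer. Then
\[
\min\Big\{2\log\frac1{P|\phi|},\ \frac43\log\frac1{|P\phi|}\Big\}\le(n+2k)\Psi(P).
\]
\end{lemma}
\begin{proof}
Assume $P\phi>0$. For letters $x\ne x'$, the $2^k$ words in $\{xx',x'x\}^k$ have a common probability $\omega\le1$. Extend each $w\in\X^n$ by $|\phi(w)|$ of them, and place the extensions in $A$ or $B$ according to the sign of $\phi(w)$. Then $P(A)+P(B)=\omega P|\phi|$ and $P(A)-P(B)=\omega P\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
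Suppose $p=P(x)$ is transcendental. The $2^{N^2}$ polynomials of degree below $N$ with coefficients in $\{0,\ldots,2^N-1\}$ take distinct values at $p$, all in $[0,N2^N]$. So there are integers $|c_i|<2^N$ with $0<|\sum_{i<N}c_ip^i|\le2^{-N^2+O(N)}$. Let $n=\lfloor N^{3/2}\rfloor$, and define $\phi(w)=\sum_ic_i\mathbf 1\{a^nx^i\preceq w\}$ on $\X^{n+N}$. Then $|\phi|\le2^{O(N)}$, $P|\phi|\le2^{-n\Lambda+O(N)}$ and $0<|P\phi|\le2^{-N^2+O(N)}$. Lemma~\ref{lem:pad} gives $\Psi(P)\ge2\Lambda$ as $N\to\infty$.

Now suppose all probabilities are algebraic. Take $A,B$ as in \eqref{eq:Psi}, put $\phi=\mathbf 1_A-\mathbf 1_B$, and define $\rho$ by $P|\phi|=2^{-n\rho}$. A type $Q$ occurring in $A\cup B$ has $\ell(Q)\ge\rho$, and occurs there at most $2^{n\min\{H(Q),\ell(Q)-\rho\}}$ times. Thus $|P\phi|_v\le(n+1)^{\chi_v|\X|}2^{nG_v(\rho)}$. By the product formula, $P\phi\ge2^{-nG(\rho)-O(\log(n+1))}$. Applying this to tensor powers of $\phi$ removes the logarithmic term, and proves ``$\le$'' in \eqref{eq:single}.

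For the reverse inequality fix $\rho$. By \eqref{eq:range} we may assume $G(\rho)>\Lambda$. Let $S$ consist of the archimedean places and those at which some $|P(x)|_v\ne1$. For each $v\in S\setminus\{v_0\}$, approximate the maximizing $Q$ by a type. Taking one word of this type if $\chi_v=0$, and a suitable number of them if $\chi_v=1$, we obtain $A_v\subseteq\X^n$ whose probability $\pi_v$ satisfies
\[
\pi_v\le2^{-n(\rho-o(1))},\qquad|\pi_v|_v\ge2^{n(G_v(\rho)-o(1))}.
\]
Let $A_{v_0}=\{a^n\}$, so that $\pi_{v_0}=\pmin^n$ is invertible in $\mathcal O_S$. Put $r_v=|\pi_v|_v/2$, and fix $n$ large enough that $\prod_{v\in S}r_v^{n_v}>1$. Let $\mathcal B_t=\{\beta\in\mathcal O_S:|\beta|_v\le r_v^t,\ v\in S\}$.

We claim that for all $t$ greater than some $t_0$, each $\beta\in\mathcal B_t$ can be written as
\begin{equation}\label{eq:decomp}
\beta=\sum_{v\in S}\pi_v\beta_v,\qquad\beta_v\in\mathcal B_{t-1}.
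\end{equation}
Fix a small $\epsilon>0$. For large $t$ and each $v\in S\setminus\{v_0\}$, (F1) gives $\beta_v\in\mathcal O_S$ with $|\beta_v-\beta/\pi_v|_v\le\epsilon r_v^t$, and $|\beta_v|_{v'}\le\epsilon r_{v'}^t$ at the other places $v'\in S$. Define $\beta_{v_0}\in\mathcal O_S$ by the equation in \eqref{eq:decomp}. It obeys the same bounds with $\epsilon$ multiplied by a constant independent of $t$ and $\epsilon$. Since $|\beta/\pi_v|_v\le r_v^{t-1}/2$, the claim follows for small $\epsilon$.

The set $\mathcal B_{t_0}$ is finite, and its elements are polynomials in the $P(x)$ with rational coefficients. Hence there are positive integers $\kappa,n_1$ such that each $\beta\in\mathcal B_{t_0}$ satisfies $\kappa\beta=P\phi_\beta$ for an integer-valued $\phi_\beta$ on $\X^{n_1}$. Using \eqref{eq:decomp}, define recursively $\phi_\beta=\sum_v\mathbf 1_{A_v}\otimes\phi_{\beta_v}$ for $\beta\in\mathcal B_t$. This is a function of $n_1+n(t-t_0)$ letters, and
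\[
P\phi_\beta=\kappa\beta,\qquad|\phi_\beta|\le C|S|^t,\qquad P|\phi_\beta|\le C\Big(\sum_v\pi_v\Big)^t,
\]
with $C$ independent of $t$. For large $t$, (F1) gives a nonzero $\beta\in\mathcal B_t$ with $|\beta|\le C\prod_{v\in S\setminus\{v_0\}}r_v^{-tn_v}$. Apply Lemma~\ref{lem:pad} to $\phi_\beta$, let $t\to\infty$, and then let $n\to\infty$. This yields $\Psi(P)\ge\min\{2\rho,\frac43G(\rho)\}$.
\end{proof}

\section{The Converse}\label{sec:conv}
Let $P$ be non-dyadic. Then some $p=P(x)$ has an irrational logarithm. Indeed, otherwise all probabilities would be integer powers of $2^{1/n}$ for some $n$. Since $1,2^{1/n},\ldots,2^{(n-1)/n}$ are linearly independent over $\mathbb Q$, such numbers can sum to one only if all are integer powers of two. Fix such $x$ and $p$.

The first lemma uses the interval representation of encoders from \cite{SMFZ}.

\begin{lemma}\label{lem:orbit}
There is $C=C(P)$ with the following property. Suppose $\Red(P,d)<R$, $J\ge d\ge2$, and $r=J^C\sqrt R\le1/2$. Then there are $\xi>0$, integers $K_i\ge1$ and $e_i$, and nonempty sets $B_i\subseteq\X^d$ such that
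\begin{equation}\label{eq:orbit}
\Big|\ln\frac{K_i2^{e_i}}{\xi p^i}\Big|\le r,\qquad\Big|\sqrt{P(B_i)}-K_i^{-1/2}\Big|\le r\qquad(0\le i\le J).
\end{equation}
\end{lemma}
\begin{proof}
Take an encoder with delay at most $d$ and redundancy below $R$. Let $I(s)\subseteq[0,1)$ be the union of the binary intervals represented by $\Enc(sy)$, $y\in\X^d$, and let $\nu(s)$ be its length. By \eqref{eq:delay}, the sets $I(sw)$, $w\in\X^n$, are disjoint subsets of $I(s)$. So $\nu(w|s)=\nu(sw)/\nu(s)$ has mass at most one on $\X^n$. Write $D_n(s)$ for the divergence of $P$ from $\nu(\cdot|s)$ on $\X^n$. Since $\nu(s)\ge2^{-|\Enc(sy)|}$,
\[
\limsup_{n\to\infty}\frac1n\,\E\log\frac{P(X^n)}{\nu(X^n)}<R .
\]
By the chain rule, some $s$ has $D_N(s)\le NR$, where $N=J^2+J+d$.

Choose $w_*\in\X^{J^2}$ whose letter counts are within one of $J^2P$, and let $\mathcal T_i$ be the type class of $w_*x^i$. Its type has divergence $O(J^{-2})$ from $P$, so $P(\mathcal T_i)\ge J^{-O(1)}$. The chain rule and \eqref{eq:hell} give
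\[
\sum_{w\in\mathcal T_i}P(w)\Big[\Big(1-\sqrt{\nu(w|s)/P(w)}\Big)^2+D_d(sw)\Big]\le NR .
\]
For large $C$, the bracket is therefore at most $(r/4)^2$ at some $w_i\in\mathcal T_i$. Put $s_i=sw_i$ and $\xi=\nu(s)P(w_*)$. Then $|\ln(\nu(s_i)/(\xi p^i))|\le r$.

The maximal intervals among those represented by $\Enc(s_iy)$, $y\in\X^d$, partition $I(s_i)$. Take a shortest one, of length $2^{e_i}$. Then $\nu(s_i)=K_i2^{e_i}$ with $K_i$ an integer. Let $B_i$ consist of those $y$ whose interval lies inside it. The measure $\nu(\cdot|s_i)$ gives mass at most $1/K_i$ to $B_i$, and at most $1-1/K_i$ to its complement. The log-sum inequality and \eqref{eq:hell} now give $(\sqrt{P(B_i)}-K_i^{-1/2})^2\le D_d(s_i)\le r^2$.
\end{proof}

Two consequences will be used. First, $P(B_i)\ge\pmin^d$, so
\begin{equation}\label{eq:K}
K_i\le4\cdot2^{\Lambda d}\qquad\text{whenever }r\le\tfrac12\pmin^{d/2}.
\end{equation}
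Second, suppose $\|q\log p\|=\log(1+\delta)$. Keep every $q$th index, in reverse order if necessary, and adjust $\xi$ and the $e_i$. Then \eqref{eq:orbit} holds with $1+\delta$ in place of $p$, for $0\le i\le J/q$.

The next lemma is a finite-difference argument in the tradition of Pisot's work on powers close to integers \cite{Pisot}.

\begin{lemma}\label{lem:float}
Let $0<\delta\le1/2$, $r\le1/2$ and $\delta^j\le1/(8L)$. Suppose the first inequality of \eqref{eq:orbit} holds for $0\le i\le j$ with $1+\delta$ in place of $p$, and $K_i\le L$. Then $Lr\ge\delta\,3^{-j}/16$.
\end{lemma}
\begin{proof}
Multiplying by a power of two, assume $2L\le\xi<4L$. Then $K_i2^{e_i}>L$, so $K_i2^{e_i}$ is an integer. It is within $8Lr(1+\delta)^i$ of $\xi(1+\delta)^i$. Let $k\le j$ be least with $\xi\delta^k<1/2$. Then $\xi\delta^k\ge\delta/2$, while
\begin{equation}\label{eq:diff}
\xi\delta^k=\sum_{i=0}^k(-1)^{k-i}\binom ki\xi(1+\delta)^i
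\end{equation}
is within $8Lr3^k$ of an integer.
\end{proof}

\begin{proof}[Proof of $\overline E(P)\le\Psi(P)$]
Suppose $E>\Psi(P)$ and $\Red(P,d)<R=2^{-Ed}$ for infinitely many $d$. All statements below concern sufficiently large such $d$. Note that $E>\Lambda$.

Take $J=d^2$ and $L=4\cdot2^{\Lambda d}$. Since $\log p$ is irrational, a fixed $q$ can be chosen to make $\delta$ as small as we wish. By \eqref{eq:K}, Lemma~\ref{lem:float} applies with $j=\lceil\log(8L)/\log(1/\delta)\rceil$, and yields $E/2\le\Lambda(1+\log3/\log(1/\delta))$. Hence $E\le2\Lambda$. By Theorem~\ref{thm:single}, this is a contradiction if some probability is transcendental.

Suppose all probabilities are algebraic, and fix a small $\epsilon>0$. The constants in $O(\cdot)$ below do not depend on $\epsilon$. Dirichlet's theorem and (F2) give $q\le2^{\epsilon d}$ with $2^{-O(\epsilon d)}\le\delta\le2^{1-\epsilon d}$. Let $j=\lceil E/\epsilon\rceil$, and let $W$ be given by (F3) for $j+1$ terms and $\lceil\Lambda/\epsilon\rceil+2$ colors. Use Lemma~\ref{lem:orbit} with $J=\lceil W2^{\epsilon d}\rceil$, so that $r=2^{-Ed/2+O(\epsilon d)}$. Keep every $q$th index, and color it by $\lfloor\log K_i/(\epsilon d)\rfloor$.

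Pass to a monochromatic progression. This multiplies $\delta$ by a factor between $1$ and $2W$. We obtain \eqref{eq:orbit} for $0\le i\le j$ with ratio $1+\delta$, and
\[
2^{-\epsilon d}L\le K_i\le L,\qquad\delta^j\le\tfrac18\min\{r,1/L\},
\]
where now $L=\max_iK_i\le4\cdot2^{\Lambda d}$. Lemma~\ref{lem:float} gives
\begin{equation}\label{eq:Llarge}
1/L\le r\,2^{O(\epsilon d)}.
\end{equation}

Take reciprocals in \eqref{eq:orbit} and reverse the order of the indices. There are then a number $\zeta$ with $4\le\zeta L2^{-\epsilon d}<8$ and integers $0\le a_i\le\epsilon d+5$ such that $2^{a_i}/K_i$ is within a factor $e^{\pm r}$ of $\zeta(1+\delta)^i$. Also $|P(B_i)-1/K_i|\le3rK_i^{-1/2}$. For $0\le k\le j$ define
\[
\phi_k=\sum_{i=0}^k(-1)^{k-i}\binom ki2^{a_i}\mathbf 1_{B_i}.
\]
Since $j$ does not depend on $d$, the identity \eqref{eq:diff} gives
\[
|P\phi_k-\zeta\delta^k|\le\eta,\qquad\text{where }\eta=2^{2\epsilon d}rL^{-1/2}.
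\]
We have $\zeta\delta^j<2\eta$. For small $\epsilon$ we also have $\zeta\ge2\eta$, because $E>\Lambda$. Let $k$ be the last index with $\zeta\delta^k\ge2\eta$. Using \eqref{eq:Llarge},
\[
0<P\phi_k\le3\eta/\delta\le r^{3/2}2^{O(\epsilon d)},\qquad P|\phi_k|\le r\,2^{O(\epsilon d)},\qquad|\phi_k|\le2^{O(\epsilon d)}.
\]
Lemma~\ref{lem:pad} yields $\Psi(P)\ge E-O(\epsilon)$, a contradiction for small $\epsilon$.
\end{proof}

\section{The Direct Part}\label{sec:direct}
The decoder will hold a tree of candidate continuations. The candidates carry weights nearly proportional to their probabilities, with a total that is a power of two. In each round one block is revealed, and the tree is extended and split into trees of the same kind. The difficulty is that a tree of very small weight must be tuned at its inner nodes as well as at its root. The accuracy of this tuning depends on the constant of proportionality, and we control it only in mean square. That constant itself drifts as a result of the tuning errors. The next two lemmas address these points.

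\subsection{Two Estimates}
The first concerns random dilations, in the spirit of Alon and Peres \cite{AP}.

\begin{lemma}\label{lem:dil}
Let $\mathcal A\subset[0,1]$ be finite, with every point of $[0,1]$ within $g$ of it. Let $0<w\le1/8$, and let $r\ge\max\{1,2\log(1/g)\}$ be an integer. For $\xi\in[1/4,4]$, let $\gamma(\xi)$ be the largest distance from a real number to the set
\[
\{\xi(t_1+\cdots+t_r):t_i\in\mathcal A\}+w\mathbb Z .
\]
Then $\gamma$ is $r$-Lipschitz, $\gamma\le\min\{4g,w\}$, and $\int\gamma^2d\xi\le Cg^2w$, with $C$ absolute.
\end{lemma}
\begin{proof}
The first two claims are immediate; for the bound $4g$, vary $t_1$ alone. Take a maximal $g$-separated subset of $\mathcal A$, and let $Y$ be its point nearest to a uniform $U\in[0,1]$. Then $|Y-U|\le2g$, and each atom of $Y$ has mass at most $4g$. Put $f(y)=\E e^{2\pi iyY}$. For $2\le y\le1/(40g)$ we have $|f(y)|\le1/(\pi y)+4\pi gy\le1/2$. For $y_0\ge1/(40g)$, (F5) gives $\int_0^{y_0}|f|^2\le Cgy_0$. So for each integer $q\ge1$, the set of $\xi$ with $|f(q\xi/w)|>1/2$ has measure at most $Cg$.

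Let $q_0\le1/g$, and let $\xi$ avoid these sets for all $q\le q_0$. Apply (F4) to $\xi/w$ times a sum of $r$ independent copies of $Y$. This gives $\gamma(\xi)\le Cw/q_0$. Hence $\{\gamma>Cw/q_0\}$ has measure at most $Cgq_0$, which is trivially true for $q_0>1/g$ as well. Thus $\{\gamma>t\}$ has measure at most $Cgw/t$ for all $t>0$. Multiply by $2t$ and integrate over $0<t\le4g$.
\end{proof}

The second is a discrete relative of Krylov's occupation estimates for diffusions \cite{Krylov}.

\begin{lemma}\label{lem:mart}
Let $Z_0,\ldots,Z_N$ be a finitely valued martingale with $Z_0$ constant. Suppose $|Z_{n+1}-Z_n|\le h_n(Z_n)$, where the $h_n:\mathbb R\to[0,\infty)$ are deterministic and $\frac12$-Lipschitz. Then
\[
\E(Z_N-Z_0)^2\le22\Big(\sum_{n<N}\int h_n^2\Big)^{2/3}.
\]
\end{lemma}
\begin{proof}
Let $V$ be the left side, which we may assume positive. Let $\mu_n$ be the law of $Z_n$, and $U_n(x)=\E|Z_n-x|$. With $\mathcal F_n$ the filtration, put
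\[
l_n(x)=\E\big[\,|Z_{n+1}-x|\ \big|\ \mathcal F_n\big]-|Z_n-x|\ge0 .
\]
Then $\int l_n\,dx=\E[(Z_{n+1}-Z_n)^2|\mathcal F_n]$. Since $U_{n+1}$ is convex,
\[
\int U_{n+1}\,d\mu_{n+1}\ge\int U_{n+1}\,d\mu_n=\int U_n\,d\mu_n+\E\int l_n\,d\mu_n .
\]
Summing gives $\sum_n\E\int l_n\,d\mu_n\le\int U_N\,d\mu_N\le\sqrt{2V}$.

Fix $\kappa>0$. Call $z$ \emph{crowded} at time $n$ if $\mu_n(I)\ge\kappa|I|$ for every open interval $I$ with $z\in I\subseteq[z-h_n(z),z+h_n(z)]$. For $x\ge Z_n$ we have $l_n(x)=2\E[(Z_{n+1}-x)^+|\mathcal F_n]$, and symmetrically for $x\le Z_n$. So every nonempty set $\{l_n>t\}$, $t>0$, is such an interval for $z=Z_n$. Hence $\int l_n\,dx\le\kappa^{-1}\int l_n\,d\mu_n$ when $Z_n$ is crowded.

Cover the remaining atoms of $\mu_n$ by intervals violating the condition. In a minimal subcover no point lies in more than two intervals. On each of them $h_n$ varies by a factor of at most $3$. Therefore $\E[h_n(Z_n)^2;\ Z_n\text{ not crowded}]\le18\kappa\int h_n^2$. Altogether,
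\[
V\le\kappa^{-1}\sqrt{2V}+18\kappa\sum_n\int h_n^2 .
\]
Take $\kappa=2\sqrt{2/V}$.
\end{proof}

\subsection{Blocks and Trees}
Fix $A,B\subseteq\X^{n_0}$ whose value $E_0$ in \eqref{eq:Psi} exceeds $\Lambda$, and put $\phi=\mathbf 1_A-\mathbf 1_B$. By \eqref{eq:range}, it suffices to prove $\underline E(P)\ge E_0$. Fix an integer $T\ge6$ and let $m\to\infty$. From now on $C$ denotes constants that may depend on $P,\phi,T$, but not on $m$.

A \emph{block} has $b=n_0m+\lceil\sqrt m\rceil$ letters: a head of $m$ words of length $n_0$, followed by a tail. Put $M=m^5$. As in Elias's extraction of uniform variables \cite{Elias}, divide each type class of tails into groups of $M$, with fewer than $M$ tails left over. A block is \emph{regular} if its tail belongs to a group. Its \emph{datum} is then its head together with that group, and its \emph{token} is the position of the tail in the group. An irregular block is its own datum, and has a single possible token. Given the data of a sequence of blocks, the tokens are independent and uniform. The probability of an irregular block decays faster than any power of $m$.

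Let $\Z_i$ be the set of regular data whose first $i$ head words lie in $A\cup B$. Let $m'\le m$ be largest with $(P|\phi|)^{m'}\ge2^{-E_0n_0m/2}$, and put $\Z=\Z_{m'}$ and $\sigma=P(\Z)$. The definition of $E_0$ and the assumption $E_0>\Lambda$ give
\begin{equation}\label{eq:sigma}
\sigma=2^{-E_0n_0m/2+O(1)},\qquad(P\phi)^m\le C\sigma^{3/2},\qquad m^c\sigma^2\pmin^{-b}\to0\ \text{ for every }c .
\end{equation}

\begin{lemma}\label{lem:digits}
For $0\le i\le T$ and $t\in[0,1]$ there is $\Delta:\Z^i\to\mathbb Z$ with $|\Delta|\le Cm$, whose mean under $P(\cdot|\Z^i)$ lies in $[0,1]$ and is within $C\sigma^{i/2}$ of $t$.
\end{lemma}
\begin{proof}
For $0\le l\le mi$, let $\psi_l$ be the product of $\phi$ over the first $l$ head words. The head words are independent under $P(\cdot|\Z^i)$. The means of the $\psi_l$ thus start at $1$, have successive ratios in $[P\phi,1]$, and end below $C\sigma^{i/2}$. Expand $t$ greedily as a nonnegative integer combination of these means. The coefficients are at most $1/P\phi$. Let $\Delta$ be the same combination of the $\psi_l$.
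\end{proof}

A \emph{tree} with root $s$, a string of blocks, is a nonempty set of \emph{leaves}. Either all leaves extend $s$ by $T+1$ blocks, or all extend it by $T$ blocks and a datum without its token. Leaves of the second kind are called \emph{stubs}. The nodes, at depths $0,\ldots,T+1$, are the corresponding prefixes of the leaves.

A tree has \emph{order} $k\in\{0,\ldots,T\}$ if there are indices $i_0,\ldots,i_T\in\{0,\ldots,m'\}$, with $i_j=m'$ for $j<k$, $i_j=0$ for $j>k$, and $i_T=0$, such that every node of depth $j\le T$ satisfies the following.
\begin{enumerate}[(a)]
\item The regular data of its children are exactly the elements of $\Z_{i_j}$. It has no irregular children unless $i_j=0$.
\item If $j<k$, distinct children have distinct data.
\end{enumerate}
A tree is \emph{admissible} if it has some order. Put $\beta_k=\min\{1,\sigma^{T-k-1}\}$.

Weights $\nu$ on the leaves extend to the nodes by summation. The \emph{ratio} of a leaf $f$ is $\nu(f)/P(f)$, where $P(f)$ is the probability of the whole string, including the root. The \emph{unit} $u(v)$ of a node $v$ is the largest integer power of two not exceeding $\sigma^TP(v)$. Weights are \emph{aligned} if $\nu(v)\in u(v)\mathbb Z$ at every node.

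To \emph{round} a list of numbers whose sum lies in $u\mathbb Z$, replace each partial sum $t$ by $u\lfloor t/u+U\rfloor$, where $U\in[0,1)$. This preserves the sum and moves each number by less than $u$. It is unbiased if $U$ is uniform. Unless stated otherwise, $U=0$.

\subsection{Splitting a Tree}
The following lemma cuts a prescribed weight $\tau$ out of a tree, by taking $c(f)$ of the $M$ tokens at each stub $f$ of a subtree.

\begin{lemma}\label{lem:split}
Let $S$ be an admissible tree of stubs with root $s$ and weights $\nu$. Suppose its ratios lie in $[1/4,4]$, and within $\Sigma$ of some $\xi\in[1/4,4]$. Let $\tau\le\nu(s)$ be a positive multiple of $u(s)$. Then there are a subtree $F\subseteq S$ of some order $k$ with only regular data below the root, integers $c(f)$, and aligned weights $\nu'$ on $F$ with total $\tau$, such that for all $f\in F$,
\begin{gather}
m^3/2\le c(f)\le1.1M\tau/\nu(s)+Cm^3,\label{eq:c}\\
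\frac{|M\nu'(f)-c(f)\nu(f)|}{P(f)}\le C\beta_k\big(\gamma(\xi)+\sigma^{T/2}+m^2\Sigma\big)+\sigma^{T-3}.\label{eq:e}
\end{gather}
Here $\gamma\ge0$ is a $Cm$-Lipschitz function on $[1/4,4]$, determined by $P(s)$, with $\gamma\le C\sigma$ and $\int\gamma^2\le m^C\sigma^{T-2}$.
\end{lemma}

\begin{proof}
\emph{The subtree.} Let $S_0$ consist of the stubs with only regular data below the root. By (a), $P(S_0)\ge P(s)M^{-T}\prod_jP(\Z_{i_j})$. The other stubs have probability at most $CP(s)\prod_jP(\Z_{i_j})$ times that of an irregular block. So $\nu(S_0)=(1-o(1))\nu(s)$.

We form a chain $S_0\supseteq S_1\supseteq\cdots\supseteq S_L$ of admissible trees. At one depth at a time, discard the lighter half, rounded down, of every set of siblings with a common datum. Repeat until (b) holds at all depths. Then raise the first index $i_j<m'$ by one, and repeat until the order is $T$. We have $L\le Cm$ and $\nu(S_{l+1})\ge\nu(S_l)/C$. Call $S_L$ the \emph{track}. Its nodes of depth $j\le T$ are identified with $\Z^j$.

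Since $\nu(S_L)\le4(\sigma/M)^TP(s)$, there is a first index $l_0$ with $M\tau/\nu(S_{l_0})\ge m^3$. Let $F=S_{l_0}$, of order $k$. Expand $M\tau$ greedily as $\sum_{l\ge l_0}c_l\nu(S_l)$, with integers $c_l\ge0$, plus a remainder in $[0,\nu(S_L))$. Then
\[
m^3\le c_{l_0}\le\max\{1.1M\tau/\nu(s),\,Cm^3\},\qquad c_l\le C\quad(l>l_0).
\]
Start with $c=\sum_lc_l\mathbf 1_{S_l}$. It will be modified on the track by at most $Cm^2$ per stub, so \eqref{eq:c} will hold.

For a node $v$, let $\pi(v)$ and $\lambda(v)$ be the total probabilities of the stubs below it in $F$ and in the track, respectively. A node of $F$ of depth $j\le k$ belongs to the track, and by (a),
\begin{equation}\label{eq:lambda}
\lambda(v)=P(v)(\sigma/M)^{T-j}P(\Z_0)\le C\beta_k\pi(v).
\end{equation}
Let $\hat\nu(v)=\sum_{f\succeq v}c(f)\nu(f)$, for the current $c$. We assign $\nu'$ from the root downwards. Once $\nu'(v)$ has been assigned and the accompanying changes to $c$ have been made, we record
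\[
e(v)=\big(M\nu'(v)-\hat\nu(v)\big)/\pi(v).
\]
At a stub, $|e(f)|$ is the left side of \eqref{eq:e}.

\emph{The root.} Put $\nu'(s)=\tau$. The greedy remainder is $16\xi\lambda(s)t$ for some $t\in[0,1]$. Take $\Delta$ from Lemma~\ref{lem:digits} with $i=T$, and add $16\Delta$ to $c$ on the track. By \eqref{eq:lambda},
\begin{equation}\label{eq:root}
|e(s)|\le C\beta_k(\sigma^{T/2}+m\Sigma).
\end{equation}

\emph{A node $v$ of depth $j\le k-2$.} Let $z_0$ be a least probable element of $\Z$. For $z\in\Z\setminus\{z_0\}$, the track nodes $vzz_0$ and $vz_0z$ have exactly the same value $\lambda_z$ of $\lambda$. This lets us transfer probability between two children of $v$ without changing the total. By \eqref{eq:sigma} and \eqref{eq:lambda},
\[
w=Mu(vz)/\lambda_z\le CM^T\sigma^{j+2}\pmin^{-b}\le\sigma^j/8 .
\]
Apply Lemma~\ref{lem:dil} with this $w$ to the means in Lemma~\ref{lem:digits} for $i=T-j-2$, with $g=C\sigma^{i/2}$ and $r\le Cm$. Then $g^2w\le C\sigma^{T-2}$, and in particular $\min\{4g,w\}\le C\sigma$. Given $P(s)$, the number $w$ depends only on $j$ and the type of at most $Tb$ letters. So at most $m^C$ functions can arise in this way. Their maximum $\gamma$ has the stated properties.

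For each $z\ne z_0$ we thus obtain $\Delta_z:\Z^{T-j-2}\to\mathbb Z$, with $|\Delta_z|\le Cm^2$ and mean $t_z$, and a number $\nu'(vz)\in u(vz)\mathbb Z$, such that
\[
\big|M\nu'(vz)-\hat\nu(vz)-e(v)\pi(vz)-\xi\lambda_zt_z\big|\le\lambda_z\gamma(\xi).
\]
Let $\nu'(vz_0)$ be what remains of $\nu'(v)$. It is a multiple of $u(vz_0)$, the smallest unit involved. On the track, add $\Delta_z$ to $c$ below $vzz_0$ and subtract it below $vz_0z$. These sets of stubs are pairwise disjoint. Each such operation changes $\hat\nu$ by $\pm\xi\lambda_zt_z$, with an error of at most $Cm^2\Sigma\lambda_z$. The terms $\xi\lambda_zt_z$ therefore cancel at every child, including $vz_0$. Since $\lambda_z\le\lambda(vz)$ and $\sum_z\lambda_z\le\lambda(vz_0)$, \eqref{eq:lambda} shows that every child $v'$ satisfies
\begin{equation}\label{eq:thin}
|e(v')-e(v)|\le C\beta_k\big(\gamma(\xi)+m^2\Sigma\big).
\end{equation}

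\emph{A node $v$ of depth $j\ge k-1$.} The numbers $(\hat\nu(v')+e(v)\pi(v'))/M$, over the children $v'$, sum to $\nu'(v)$. Round them to multiples of $u(v)$ to obtain $\nu'(v')$. By (a), $\pi(v')\ge P(v)\pmin^bM^{-T}\sigma/2$, so by \eqref{eq:sigma},
\begin{equation}\label{eq:fat}
|e(v')-e(v)|\le Mu(v)/\pi(v')=o(\sigma^{T-3}).
\end{equation}
Adding \eqref{eq:root}--\eqref{eq:fat} along the path to a stub proves \eqref{eq:e}.
\end{proof}

\subsection{The Encoder}
The source is coded in phrases, each consisting of at most $N=\lfloor\sigma^{-(2T-7)}\rfloor$ rounds. Strings, probabilities and units refer to the start of the current phrase. For now, the encoder and the decoder share independent uniform variables $U_0,\ldots,U_{N-1}$.

The \emph{state} before round $n$ is an admissible tree with aligned weights, whose total is a power of two. It is known to both sides. Its root consists of the first $n$ blocks of the phrase. One of its leaves, the \emph{true} leaf, consists of the first $n+T+1$ blocks. The initial state is the full tree with total weight $1$. Its weights are obtained by dividing the weight of each node $v$ among its children in proportion to $P$, and rounding to multiples of $u(v)$.

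If $n=N$, or if some ratio of the state lies outside $[1/2,2]$, the phrase ends. The encoder then sends the last $T+1$ blocks of the true leaf by a fixed-length code of at most $Cm$ bits. Otherwise it reads one more block and performs round $n$. Let $v$ be the child of the root on the path to the true leaf.
\begin{enumerate}[1.]
\item Extend each leaf $f$ below $v$ by all possible data. Divide $\nu(f)$ among them in proportion to $P$, and round to multiples of $u(f)$ using $U_n$. This gives an admissible tree $S$ of stubs with root $v$ and aligned weights.
\item Write $\nu(v)$ as a sum of distinct powers of two. There are at most $Cm$ terms. Apply Lemma~\ref{lem:split} to $S$ for each term except the largest, with $\xi$ the ratio of the first stub in some fixed order. These terms sum to less than $\nu(v)/2$, so by \eqref{eq:c} their counts add up to at most $2M/3$ at any stub.
\item At each stub $f$, give the terms whose trees $F$ contain $f$ disjoint sets of $c(f)$ tokens, together with their weights $\nu'(f)$. Give the remaining tokens and weight to the largest term. Each term divides its weight at $f$ equally among its tokens, rounding to multiples of $u(f)$.
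\item Each term now has an admissible tree with aligned weights, whose total is that term. The tree containing the new true leaf is the next state. Send $v$ and that term $\tau$, using a codeword of length $\log(\nu(s)/\tau)$, where $s$ is the old root.
\end{enumerate}
The terms of all the children of $s$ sum to $\nu(s)$, so a prefix code with these lengths exists. The decoder can therefore follow every round. Each block is decoded by the time $T+1$ further blocks have been read, and so, for fixed values of the $U_n$, \eqref{eq:delay} holds with $d=(T+2)b$. We show next that all ratios remain in $[1/4,4]$, and that phrases are usually long.

\subsection{The Redundancy}
Let $Z_n$ be the ratio of the true leaf before round $n$, held constant once the phrase ends. Condition on the entire data sequence and on the first $T+1$ blocks. Then $(Z_n)$ is a martingale. Indeed, Step~1 is unbiased, Steps~2 and~3 preserve the total weight at each stub, and the new token is uniform and independent of these steps.

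Let $\theta_n$ be the largest change of ratio, in round $n$, from a leaf to one of its extensions. Regard the initial roundings as rounds $-T-1,\ldots,-1$, each with $\theta_n\le\sigma^{T-3}$. Put $Y_n=\max_{i\ge1}2^{-i}\theta_{n-i}$. All leaves of the state descend from one leaf of $T+1$ rounds earlier, so their ratios differ by at most $CY_n$. The roundings in Steps~1 and~3 change ratios by $o(\sigma^{T-3})$. Hence Lemma~\ref{lem:split} applies with $\Sigma=CY_n+\sigma^{T-3}$, and $|\xi-Z_n|\le\Sigma$.

Let $\gamma_n$ be the function from Lemma~\ref{lem:split} in round $n$, which is determined by the data. Put $\Gamma_n=m^{-2}\gamma_n+\sigma^{T/2}$. Apart from rounding, Step~3 changes a ratio by $e(f)/c(f)$ for a smaller term. For the largest term, it changes it by minus the sum of the errors $e(f)$, divided by a token count of at least $M/3$. By \eqref{eq:c} and \eqref{eq:e}, the total change in the round is at most
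\begin{equation}\label{eq:change}
\frac Cm\,\beta_k\big(\Gamma_n(Z_n)+Y_n\big)+o(\sigma^{T-3}),
\end{equation}
where $k$ is the largest order of a tree $F$ containing the stub, and $k=0$ if there is none. Since $T\ge6$, it follows that $\theta_n\le\Gamma_n(Z_n)+Y_n$ for large $m$.

Define $\Theta_0=\Gamma_0+\sigma^{T/2}$ and $\Theta_{n+1}=\Gamma_{n+1}+\frac23\Theta_n$. These functions on $[1/4,4]$ are determined by the data. For large $m$ they are $\frac14$-Lipschitz, with $\Theta_n\le C\sigma$ and $\int\Theta_n^2\le\sigma^{T-3}$, uniformly in $n$. While the phrase lasts,
\begin{equation}\label{eq:Theta}
\Gamma_n(Z_n)+Y_n\le\Theta_n(Z_n).
\end{equation}
This is clear for $n=0$. If it holds for $n$, then $|Z_{n+1}-Z_n|\le\theta_n\le\Theta_n(Z_n)$, so
\[
Y_{n+1}=\tfrac12\max\{\theta_n,Y_n\}\le\tfrac12\Theta_n(Z_n)\le\tfrac23\Theta_n(Z_{n+1}),
\]
which gives it for $n+1$. In particular $\theta_n\le C\sigma$. Thus all ratios stay in $[1/4,4]$, and the construction is well defined.

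Let $k_n\le T$ be the length of the initial run of data in $\Z$ among blocks $n+2,\ldots,n+T+1$. The true stub in round $n$ can belong only to trees of order at most $k_n$. By \eqref{eq:change} and \eqref{eq:Theta},
\[
|Z_{n+1}-Z_n|\le h_n(Z_n),\qquad h_n=\beta_{k_n}\Theta_n+\sigma^{T-3}.
\]
Since $\Pr(k_n=k)\le\sigma^k$, we have $\E\beta_{k_n}^2\le C\sigma^{T-1}$, and hence $\E\int h_n^2\le C\sigma^{2T-6}$. Replace $h_n$ by its minimum with half the distance to $\mathbb R\setminus[1/4,4]$, and extend it by zero. This does not alter it on $[1/2,2]$, from where all moves are made. Lemma~\ref{lem:mart}, applied conditionally, and Jensen's inequality give
\[
\E(Z_N-Z_0)^2\le C\big(N\sigma^{2T-6}\big)^{2/3}\le C\sigma^{2/3}.
\]
We have $Z_0=1+o(1)$, and the ratios of any state differ by $o(1)$. So a phrase that ends early has $|Z_N-Z_0|\ge1/3$, which has vanishing probability. We may therefore fix values of $U_0,\ldots,U_{N-1}$ for which a phrase lasts $N$ rounds with probability at least $1/2$, and use them in every phrase. The encoder is now deterministic, and the phrase lengths are i.i.d.\ with mean at least $N/2$.

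The codeword lengths in a phrase add up to minus the logarithm of the total weight of the current state. That weight is at least the weight of the true leaf, hence at least a quarter of its probability. Consequently,
\[
|\Enc(x^n)|\le-\log P(x^n)+Cm\cdot(\text{number of phrases begun by time }n).
\]
By the elementary renewal theorem,
\[
\Red\big(P,(T+2)b\big)\le Cm/N\le Cm\,\sigma^{2T-7}.
\]
Since $\Red(P,d)$ is nonincreasing in $d$, \eqref{eq:sigma} gives $\underline E(P)\ge\frac{2T-7}{2T+4}E_0$. Letting $T\to\infty$ completes the proof of Theorem~\ref{thm:main}.\qed

\end{document}
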